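# A Sharp Stepsize Condition for Convergence of the Iterates of Multivariate Subgradient Algorithms on Lipschitz Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subgradient algorithms with matrix stepsizes $\alpha_kH_k$ for a Lipschitz convex function on $\mathbb R^n$ that has a minimizer. The matrices $H_k$ are uniformly bounded and uniformly positive definite. They may grow by a factor $1+O(\beta_k)$ per iteration and need not converge. The schedules $\alpha_k,\beta_k$ decrease to zero, with $\sum\alpha_k=\infty$ and $\alpha_{k-1}/\alpha_k=1+O(\beta_k)$. We prove that the whole sequence of iterates converges almost surely to a minimizer if $\sum\alpha_k\sqrt{\beta_k}<\infty$. Momentum and unbiased noise of bounded variance are allowed. The result covers a multivariate spectral method without proximal subproblems. For bounded stochastic subgradients, it also covers RMSProp and Adam with second-moment parameter $1-\beta_k$ and no bias correction. The condition is sharp: if the series diverges and $\alpha_k^2/\beta_k$ is nonincreasing, Adam escapes to infinity on a planar convex problem with a bounded unbiased oracle. For $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$, with $1/2<a\le1$ and $b>0$, the exact condition is $2a+b>2$. For general diagonal $H_k$, it remains necessary with exact subgradients.

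## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is convex and Lipschitz continuous but need not be differentiable. The solution set is nonempty and may be unbounded.

A multivariate method gives each coordinate its own stepsize. Han, Yu, and Guan [1] obtain these stepsizes from coordinatewise secant quotients. Hu [2] carries their method over to (1) by applying it to the Moreau–Yosida regularization

$$F(x)=\min_{y\in\mathbb R^n}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.\tag{2}$$

Every evaluation of $F$ is itself a nonsmooth problem, to be solved with increasing accuracy. Moreover, the convergence theorem of [2] describes only the accumulation points of the iterates. This raises two questions. Can the subproblems be dropped, so that the multivariate stepsizes act directly on subgradients? And when does the sequence itself converge to a solution?

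We therefore consider the iteration

$$x_{k+1}=x_k-\alpha_kH_kg_k,\tag{3}$$

and its version with momentum. Here $g_k$ is a subgradient of $f$ at $x_k$, or an unbiased estimate of one. The symmetric matrices $H_k$ satisfy

$$M^{-1}I\preceq H_k\preceq MI,\qquad H_k\preceq(1+M\beta_k)H_{k-1}\tag{4}$$

for a constant $M\ge1$. Within the safeguards, stepsizes may be cut freely but may grow only at a relative rate $O(\beta_k)$. RMSProp [3] and Adam [4] have this form when the $g_k$ are bounded.

For constant $H_k$, the iterates converge under the classical conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ [5, 6]. Variable metric quasi-Fejér monotonicity [7] extends this argument to metrics that satisfy a summability condition such as $\sum\beta_k<\infty$, which forces $H_k$ to converge. Summable variation of the metric underlies the results for scaled subgradient methods [8] and for AdaGrad [9, 10]. In Adam, however, $\sum\beta_k<\infty$ means that the moving average never forgets its early terms.

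When $\sum\beta_k=\infty$, the published conclusions known to us are weaker. Reddi et al. [11] show that Adam with a constant second-moment parameter can fail on convex problems. Zou et al. [12] bound the smallest gradient norm for smooth objectives; the quantities $\alpha_k\sqrt{\beta_k}$ and $\alpha_k/\sqrt{\beta_k}$ already appear in their conditions. The results in [13, 14] show that accumulation points of bounded iterates are stationary. Single-limit theorems for stochastic gradient methods can also be derived from a Łojasiewicz inequality [15], but even smooth convex functions need not satisfy such an inequality [16].

We show that, for the regular schedules of Assumption B below, convergence of the iterates is governed by the condition

$$\sum_k\alpha_k\sqrt{\beta_k}<\infty.\tag{5}$$

* If (5) holds and the oracle is unbiased with bounded second moment, then $x_k$ converges almost surely to a minimizer (Theorem 6). Boundedness of the iterates is part of the conclusion.
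* If (5) fails and $\alpha_k/\sqrt{\beta_k}$ is nonincreasing, then Adam tends to infinity almost surely on some problem in $\mathbb R^2$ with a bounded unbiased oracle (Theorem 7).
* For power schedules that meet the classical conditions but violate (5), iteration (3) can fail to converge even with exact subgradients, diagonal $H_k$, and a compact solution set (Theorem 8).

The Moreau–Yosida regularization disappears from the algorithm but returns in the proof, as it does in a different way in [17]. We follow $x_k$ by a sequence of proximal points in the changing metric, pulled toward $x_k$ at rate $\beta_k$. The pull has size about $\alpha_k\sqrt{\beta_k}$. We absorb it in one additional variable, a device familiar from the Łojasiewicz literature [18].

An inequality for nested convex sets then shows that the auxiliary sequence has finite length. Its proof develops the idea of measuring a path through projections of its convex hull, which is due to Manselli and Pucci [19] and was extended to self-contracted curves in [20]. Those results, like [21], concern one fixed norm and do not apply to our sequence.

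We use the following form of the Robbins–Siegmund theorem.

**Proposition 1** (see [6]). *Let $U_k,A_k,A_k'$ be nonnegative integrable random variables adapted to a filtration $(\mathcal F_k)$. Suppose that $\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-A_k+A_k'$ and that $\sum A_k'<\infty$ almost surely. Then, almost surely, $U_k$ has a finite limit and $\sum A_k<\infty$.*

Section 2 states the algorithm, and Section 3 proves its convergence. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Algorithm

Superscripts denote coordinates, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_B^2=\langle x,Bx\rangle$.

**Algorithm 2** (multivariate subgradient algorithm). Choose $x_1\in\mathbb R^n$, $\rho\in[0,1)$, and deterministic sequences $\alpha_k>0$ and $\beta_k\in(0,1]$. Put $m_0=0$ and $k=1$.

*Step 1.* Obtain a possibly random estimate $g_k$ of a subgradient of $f$ at $x_k$.

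*Step 2.* Put $m_k=\rho m_{k-1}+(1-\rho)g_k$.

*Step 3.* Choose a symmetric matrix $H_k$ satisfying (4), where the second condition applies for $k\ge2$. The choice may depend on everything observed so far, including $g_k$.

*Step 4.* Put $x_{k+1}=x_k-\alpha_kH_km_k$, increase $k$ by one, and return to Step 1.

*Remarks.* (i) A multivariate spectral rule is obtained as follows. Fix $\epsilon\in(0,1)$. Let $\hat\lambda_k^i$ be the projection of $(g_k^i-g_{k-1}^i)/(x_k^i-x_{k-1}^i)$ onto $[\epsilon,1/\epsilon]$, with $\hat\lambda_k^i=1$ if the denominator vanishes. Put

$$\lambda_1^i=1,\qquad \lambda_k^i=\max\Big\{\hat\lambda_k^i,\ \frac{\lambda_{k-1}^i}{1+\beta_k}\Big\},\qquad H_k=\operatorname{diag}(1/\lambda_k^i).$$

Then (4) holds with $M=1/\epsilon$. Each iteration costs one subgradient and $O(n)$ operations.

(ii) By *Adam* we mean Algorithm 2 with $\delta>0$ and

$$v_1^i=(g_1^i)^2,\qquad v_k^i=(1-\beta_k)v_{k-1}^i+\beta_k(g_k^i)^2,\qquad H_k=\operatorname{diag}\Big(\frac1{\delta+\sqrt{v_k^i}}\Big).\tag{6}$$

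As in [11, 12], there is no bias correction. The case $\rho=0$ is RMSProp. Suppose that $\|g_k\|\le G$ for all $k$. Then the diagonal entries of $H_k$ lie in $[1/(\delta+G),1/\delta]$. Since $\sqrt{v_k^i}\ge(1-\beta_k)\sqrt{v_{k-1}^i}$, we also have $H_k\preceq(1+\beta_kG/\delta)H_{k-1}$. Hence (4) holds.

(iii) Momentum is removed by a standard change of variables; see, for example, [22]. Put $P_k=\alpha_kH_k$ and, for $k\ge2$,

$$z_k=x_k-\frac{\rho}{1-\rho}P_{k-1}m_{k-1}.\tag{7}$$

Then $z_{k+1}=x_k-(1-\rho)^{-1}P_km_k$, and therefore

$$z_{k+1}=z_k-P_{k-1}g_k+\omega_k,\qquad \omega_k=\frac{(P_{k-1}-P_k)m_k}{1-\rho}.\tag{8}$$

## 3. Global Convergence

Let $(\mathcal F_k)$ be a filtration for which $g_k$ and $H_k$ are $\mathcal F_{k+1}$-measurable, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The deterministic constant $M$ in (4) can always be enlarged, so we use it in the assumptions as well.

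**Assumption A.** (i) The function $f:\mathbb R^n\to\mathbb R$ is convex, is $M$-Lipschitz, and has a minimizer.

(ii) Almost surely, $\bar g_k:=\mathbb E_kg_k\in\partial f(x_k)$ and $\mathbb E_k\|g_k\|^2\le M^2$.

**Assumption B.** The sequences $\alpha_k$ and $\beta_k$ are nonincreasing and tend to zero. Moreover, $\sum\alpha_k=\infty$ and $\alpha_{k-1}\le(1+M\beta_k)\alpha_k$ for $k\ge2$.

Assumption B holds for $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$ with $a,b\in(0,1]$. Throughout we write

$$r_k=\frac{\alpha_k}{\sqrt{\beta_k}},\qquad s_k=\alpha_k\sqrt{\beta_k}=\beta_kr_k=\frac{\alpha_k^2}{r_k}.\tag{9}$$

The convergence theorem rests on three deterministic lemmas.

**Lemma 3.** *For every $n\ge1$ and $\eta>0$ there is a constant $C(n,\eta)$ with the following property. If $K_0\supset\dots\supset K_N$ are closed convex subsets of $\mathbb R^n$ and $w_k\in K_k$, then*

$$\sum_{k<N}\operatorname{dist}(w_k,K_{k+1})\le\eta\sum_{k<N}\|w_{k+1}-w_k\|+C(n,\eta)\max_{k\le N}\operatorname{dist}(w_k,K_N).\tag{10}$$

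*Proof.* Put $p_k=w_{N-k}$, and let $Q_0$ be the convex hull of the projections of these points onto $K_N$. Define $Q_k=\operatorname{conv}(Q_{k-1}\cup\{p_k\})$, so that $Q_k\subset K_{N-k}$. Write

$$a_k=\operatorname{dist}(p_k,Q_{k-1}),\qquad L(i,k)=\sum_{i<l\le k}\|p_l-p_{l-1}\|,\qquad R=\max_k\operatorname{dist}(p_k,Q_0),$$

and $L=L(0,N)$. It suffices to prove

$$\sum_{k=1}^Na_k\le\eta L+C(n,\eta)R\tag{11}$$

for arbitrary points $p_k$ and an arbitrary polytope $Q_0\ni p_0$. We use induction on $n$. For $n=1$, the left side is the increase in length from $Q_0$ to $Q_N$, which is at most $2R$.

Let $n\ge2$ and $\varepsilon\in(0,1/5)$. Let $h_k$ be the support function of $Q_k$, and put $\chi_k(v)=\langle v,p_k\rangle-h_{k-1}(v)$. The function $\chi_k$ is concave and positively homogeneous, and $a_k=\max_{\|v\|\le1}\chi_k(v)$. When $a_k>0$, let $u_k$ be a unit maximizer. Then $h_k(u_k)=\langle u_k,p_k\rangle$.

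Call an index $k$ with $a_k>0$ *wide* if some $v\ne0$ with $\chi_k(v)\ge0$ makes an angle of at least $\varepsilon^2/2$ with $u_k$. Otherwise call it *narrow*.

*Wide indices.* Take such a $v$ of unit length. It differs from $-u_k$, because $\chi_k(-u_k)\le-a_k<0$. On the segment from $u_k$ to $(u_k+v)/2$ we have $\chi_k\ge a_k/2$. This segment lies in the unit ball and subtends an angle of at least $\varepsilon^2/4$. A uniformly random hyperplane $E$ through the origin therefore meets it with probability at least $\varepsilon^2/(4\pi)$.

Project all points and sets orthogonally onto $E$. This replaces $a_k$ by $a_k^E=\max\{\chi_k(v):v\in E,\ \|v\|\le1\}$ and does not increase $L$ or $R$. For wide $k$, the mean of $a_k^E$ is at least $\varepsilon^2a_k/(8\pi)$. The induction hypothesis gives, for every $\eta'>0$,

$$\sum_{k\text{ wide}}a_k\le\frac{8\pi}{\varepsilon^2}\big(\eta'L+C(n-1,\eta')R\big).\tag{12}$$

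*Narrow indices.* Fix a closed orthant, and let $J$ be the set of indices $l$ with $a_l>0$ and $u_l$ in that orthant. Put $A(i,k)=\sum_{l\in J,\ i<l\le k}a_l$. We claim that every narrow $k\in J$ satisfies

$$A(i,k)\le4\varepsilon L(i,k)\ \text{ for some }i<k,\qquad\text{or}\qquad A(0,k)\le2\varepsilon L(0,k)+R.\tag{13}$$

Let $u=u_k$ and $\Gamma=\{v:\|v\|=1,\ \|v-u\|\le\varepsilon\}$. Let $j$ be the last index in $J$ before $k$ with $u_j\notin\Gamma$, and let $j=0$ if there is none. Define

$$\psi_l=\min_{v\in\Gamma}\big(h_l(v)-\langle v,p_l\rangle\big)\ge0.$$

For $j<l\le k$ we have

$$\psi_{l-1}\le\psi_l-A(l-1,l)+\langle u,p_l-p_{l-1}\rangle+\varepsilon\|p_l-p_{l-1}\|.$$

Indeed, if $l\in J$, then $u_l\in\Gamma$ and $\psi_l=0$, and we test $\psi_{l-1}$ with $u_l$. If $l\notin J$, we test it with a minimizer for $\psi_l$ and use $h_{l-1}\le h_l$. Since $\psi_k=0$, summation gives

$$\psi_i+A(i,k)\le\langle u,p_k-p_i\rangle+\varepsilon L(i,k)\qquad(j\le i<k).\tag{14}$$

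Let $v^*\in\Gamma$ attain $\psi_j$. By (14),

$$\langle v^*,p_k\rangle-h_j(v^*)=\langle v^*,p_k-p_j\rangle-\psi_j\ge A(j,k)-2\varepsilon L(j,k).\tag{15}$$

If $j=0$, the left side is at most $R$, and the second alternative in (13) holds.

Suppose now that $j\ge1$ and that the first alternative fails. Let $v$ be either $v^*$ or $v^*+2\varepsilon u_j$. From (15), the subadditivity of $h_j$, and $h_j(u_j)=\langle u_j,p_j\rangle$, we get

$$\langle v,p_k\rangle-h_j(v)\ge A(j,k)-4\varepsilon L(j,k)\ge0.$$

Since $\|v-u\|\le3\varepsilon$, inequality (14) also gives $\langle v,p_k-p_i\rangle\ge0$ for $j\le i<k$. Hence $\chi_k(v)\ge0$ for both choices of $v$.

Now $\langle u_j,u\rangle\ge0$ and $\|u_j-u\|>\varepsilon$, so the component of $u_j$ orthogonal to $u$ has length at least $\varepsilon/\sqrt2$. One of the two vectors $v$ therefore has an orthogonal component of length at least $\varepsilon^2/\sqrt2$. As $\|v\|\le\sqrt2$, its angle with $u$ is at least $\varepsilon^2/2$. This contradicts the narrowness of $k$ and proves (13).

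Apply (13) to the last narrow index in $J$, remove the resulting interval $(i,k]$ or $(0,k]$, and repeat with the indices before that interval. The intervals are disjoint, and the second alternative occurs at most once. Summing over the orthants gives

$$\sum_{k\text{ narrow}}a_k\le2^n(4\varepsilon L+R).\tag{16}$$

Choose $\varepsilon$ with $2^{n+2}\varepsilon\le\eta/2$, and then $\eta'=\eta\varepsilon^2/(16\pi)$. Adding (12) and (16) proves (11). $\square$

**Lemma 4.** *Let $K_0\supset K_1\supset\cdots$ be closed convex subsets of $\mathbb R^n$ with a common point, and let $w_k\in K_k$. Suppose that*

$$\|w_{k+1}-w_k\|\le D\operatorname{dist}(w_k,K_{k+1})+\tau_k,$$

*where $D>0$, $\tau_k\ge0$, and $\tau:=\sum\tau_k<\infty$. Then $\sum\|w_{k+1}-w_k\|<\infty$.*

*Proof.* Take the common point as the origin. Lemma 3 with $\eta=1/(2D)$ gives a constant $C>0$ such that, for all $p<q$,

$$\sum_{p\le k<q}\|w_{k+1}-w_k\|\le C\max_{p\le k\le q}\operatorname{dist}(w_k,K_q)+2\tau.\tag{17}$$

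Since $0\in K_q$, it remains to show that $(w_k)$ is bounded.

Suppose it is not. Choose $q_1<q_2<\cdots$ such that the numbers $R_i=\|w_{q_i}\|$ satisfy

$$R_i=\max_{k\le q_i}\|w_k\|,\qquad R_1>8\tau,\qquad R_{i+1}\ge2R_i.$$

For $i\ge2$, the path from $w_{q_{i-1}}$ to $w_{q_i}$ has length at least $R_i/2$. By (17), some $k_i\in[q_{i-1},q_i]$ satisfies $\operatorname{dist}(w_{k_i},K_{q_i})\ge R_i/(4C)$.

For $l>i$, the set $K_{q_i}$ contains $0$ and $w_{k_l}$, and hence contains $(R_i/R_l)w_{k_l}$. Therefore

$$\|w_{k_i}/R_i-w_{k_l}/R_l\|\ge1/(4C).$$

The points $w_{k_i}/R_i$ form an infinite separated subset of the unit ball, which is impossible. $\square$

**Lemma 5.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with a minimizer, and let $\alpha_k>0$ with $\sum\alpha_k=\infty$. Suppose that*

$$y_{k+1}=y_k-A_kq_k+e_k,\qquad q_k\in\partial f(y_{k+1}),$$

*where $A_k$ is symmetric and $D^{-1}\alpha_kI\preceq A_k\preceq D\alpha_kI$ for some $D\ge1$. Suppose also that, for some nonincreasing positive sequence $\gamma_k$, the numbers*

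$$\tau_k=\alpha_k\gamma_k+\frac{\|e_k\|^2}{\alpha_k\gamma_k}\tag{18}$$

*are summable. Then $y_k$ converges to a minimizer of $f$.*

*Proof.* Put $t_k=D\sum_{j\ge k}\tau_j$. Let $\psi$ be the continuous function that vanishes on $(-\infty,0]$, has slope $\gamma_k$ on $(t_{k+1},t_k)$, and is continued affinely to the right. It is convex because $\gamma_k$ is nonincreasing. Thus $\Psi(y,t)=f(y)+\psi(t)$ is convex on $\mathbb R^{n+1}$ and has a minimizer.

Let $w_k=(y_k,t_k)$ and $\zeta_k=(q_k,\gamma_k)$, so that $\zeta_k\in\partial\Psi(w_{k+1})$. Young's inequality gives

$$\langle\zeta_k,w_k-w_{k+1}\rangle\ge\frac{\alpha_k}{D}\|q_k\|^2-\|q_k\|\|e_k\|+D\alpha_k\gamma_k^2+\frac{D\|e_k\|^2}{\alpha_k}\ge\frac{\alpha_k}{2D}\|\zeta_k\|^2.\tag{19}$$

Hence $\Psi(w_k)$ decreases. The sets $K_k=\{\Psi\le\Psi(w_k)\}$ are nested and contain the minimizers of $\Psi$.

The set $K_{k+1}$ lies in the half-space $\langle\zeta_k,w-w_{k+1}\rangle\le0$. So (19) gives $\operatorname{dist}(w_k,K_{k+1})\ge\alpha_k\|q_k\|/(2D)$. Since $\|e_k\|\le\tau_k$, it follows that

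$$\|w_{k+1}-w_k\|\le2D^2\operatorname{dist}(w_k,K_{k+1})+(D+1)\tau_k.$$

By Lemma 4, $(w_k)$ has finite length. Therefore $y_k$ converges, and

$$\sum\alpha_k\|q_k\|\le2D\sum\|w_{k+1}-w_k\|<\infty.$$

As $\sum\alpha_k=\infty$, a subsequence of $q_k$ tends to zero. The graph of $\partial f$ is closed, so the limit of $y_k$ is a minimizer. $\square$

**Theorem 6.** *Let Assumptions A and B hold, and suppose that $\sum\alpha_k\sqrt{\beta_k}<\infty$. Then the sequence $x_k$ generated by Algorithm 2 converges almost surely to a solution of (1).*

*Proof.* The constants $C,C_1,C_2$ below depend only on $n$, $M$, and $\rho$.

*The schedules.* By Assumption B,

$$\alpha_k=\sum_{j>k}(\alpha_{j-1}-\alpha_j)\le M\sum_{j>k}\alpha_j\beta_j\le M\sqrt{\beta_k}\sum_{j>k}s_j.$$

Hence $r_k\to0$ and $\sum\alpha_k^2=\sum r_ks_k<\infty$. By convexity, $\mathbb E\|m_k\|^2\le M^2$. Definition (7) gives $\|x_k-z_k\|\le C\alpha_k\|m_{k-1}\|$, so $x_k-z_k\to0$ almost surely.

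*The proximal sequence.* Let $K>0$ be a constant to be fixed below, and choose $k_0\ge2$ with $K\beta_{k_0}\le1$. Start from $y_{k_0}=z_{k_0}$. For $k\ge k_0$, put $d_k=z_k-y_k$ and

$$y_{k+1}=\arg\min_y\Big\{f(y)+\tfrac12\|y-y_k-K\beta_kd_k\|_{P_{k-1}^{-1}}^2\Big\}.$$

Then

$$y_{k+1}=y_k-P_{k-1}q_k+K\beta_kd_k,\qquad q_k\in\partial f(y_{k+1}).\tag{20}$$

The vectors $d_k$ and $q_k$ are $\mathcal F_k$-measurable, and $\|q_k\|\le M$. By (8),

$$d_{k+1}=d_k'+\omega_k,\qquad d_k'=(1-K\beta_k)d_k-P_{k-1}(g_k-q_k).\tag{21}$$

We measure $d_k$ by

$$V_k=\|d_k\|_{B_k}^2,\qquad B_k=(\det H_{k-1})^2H_{k-1}^{-1}.$$

These norms are uniformly equivalent to the Euclidean norm. The determinant compensates for sudden decreases of $H_k$.

*The change of metric.* Put $\tilde H=(1+M\beta_k)H_{k-1}$. By (4), the eigenvalues of $\tilde H^{-1}H_k$ lie in $(0,1]$. Let $\mu$ be the smallest of them. Then $\mu\tilde H\preceq H_k\preceq\tilde H$ and $\det H_k\le\mu\det\tilde H$, so

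$$B_{k+1}\preceq\mu(1+M\beta_k)^{2n-1}B_k.$$

Let $\Delta=1-\mu+\beta_k\in(0,2]$. By the same bounds and Assumption B, $\|P_k-P_{k-1}\|\le C\alpha_k\Delta$. Thus $\|\omega_k\|\le C\alpha_k\Delta\|m_k\|$. Moreover,

$$\|d_{k+1}\|_{B_k}^2\le(1+\Delta)\|d_k'\|_{B_k}^2+(1+\Delta^{-1})\|\omega_k\|_{B_k}^2,$$

and $\mu(1+\Delta)=\mu(2-\mu)+\mu\beta_k\le1+\beta_k$. We obtain the pathwise estimate

$$V_{k+1}\le(1+C_1\beta_k)\|d_k'\|_{B_k}^2+C\alpha_k^2\|m_k\|^2.\tag{22}$$

*The distance between the sequences.* Monotonicity of $\partial f$ gives $\langle x_k-y_{k+1},\bar g_k-q_k\rangle\ge0$. Also,

$$x_k-y_{k+1}=(1-K\beta_k)d_k+(x_k-z_k)+P_{k-1}q_k.$$

Since $\|\bar g_k-q_k\|\le2M$, it follows that

$$(1-K\beta_k)\langle d_k,\bar g_k-q_k\rangle\ge-C\alpha_k(1+\|m_{k-1}\|).$$

The matrix $B_kP_{k-1}=\alpha_{k-1}(\det H_{k-1})^2I$ is a positive, $\mathcal F_k$-measurable multiple of the identity. Expanding the square in (21) therefore gives

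$$\mathbb E_k\|d_k'\|_{B_k}^2\le(1-K\beta_k)V_k+C\alpha_k^2(1+\|m_{k-1}\|).\tag{23}$$

Put $U_k=V_k/r_k$. Assumption B gives $r_k/r_{k+1}\le1+M\beta_k$. By (9), (22), and (23),

$$\mathbb E_kU_{k+1}\le(1+C_2\beta_k)(1-K\beta_k)U_k+Cs_k(1+\|m_{k-1}\|^2).$$

Now fix $K=C_2+1$. The coefficient of $U_k$ is then at most $1-\beta_k$, and the last term has summable expectation. By Proposition 1, almost surely,

$$\sup_kU_k<\infty,\qquad\sum_k\beta_kU_k<\infty.\tag{24}$$

*Conclusion.* The first part of (24) gives $\|d_k\|^2\le Cr_kU_k\to0$. Apply Lemma 5 to (20), path by path, with

$$A_k=P_{k-1},\qquad D=M(1+M),\qquad e_k=K\beta_kd_k,\qquad\gamma_k=\sqrt{\beta_k}.$$

The numbers in (18) are

$$\tau_k=s_k+K^2\beta_k\|d_k\|^2/r_k\le s_k+C\beta_kU_k,$$

and they are summable by (24). Thus $y_k$ converges to a minimizer. Since $x_k-y_k=(x_k-z_k)+d_k\to0$, so does $x_k$. $\square$

## 4. Sharpness of the Stepsize Condition

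We first show that (5) cannot be weakened even for the particular rule (6). As in [11], the failure comes from a correlation between the stepsizes and the subgradients. Here that correlation moves the iterates along a line of minimizers.

**Theorem 7.** *Let Assumption B hold. Suppose that $r_k=\alpha_k/\sqrt{\beta_k}$ is nonincreasing and that $S_N:=\sum_{k\le N}\alpha_k\sqrt{\beta_k}\to\infty$. Fix $\rho\in[0,1)$ and $\delta>0$. Then there are a function on $\mathbb R^2$ and a bounded oracle satisfying Assumption A such that, from every starting point, Adam satisfies*

$$\liminf_{N\to\infty}\|x_N\|/S_N>0\qquad\text{almost surely}.$$

*The law of the oracle's answer depends only on the current point.*

*Proof.* Let $\eta\in(0,1/2]$ be a small constant, fixed below. For $u\ge0$, put

$$p(u)=\eta\sup\{\sqrt{\beta_j}:3r_j<u\},\qquad\sup\emptyset=0,$$

and extend $p$ as an odd function. It is nondecreasing and $|p|\le\eta$. Since $r_k$ and $\beta_k$ are nonincreasing,

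$$p(u)\le\eta\sqrt{\beta_k}\ \text{ for }u\le3r_k,\qquad p(u)\ge\eta\sqrt{\beta_k}\ \text{ for }u>3r_k.\tag{25}$$

Write $u=x^1+x^2$ and define $f(x)=\int_0^up$. This function is convex and Lipschitz, and it is minimal on the line $u=0$.

At $x$, the oracle returns $(c^1\xi^1,c^2\xi^2)$. Here $(c^1,c^2)=(2,1)$ if $u\ge0$, and $(c^1,c^2)=(1,2)$ otherwise. The $\xi^i$ are independent random signs with means $p(u)/c^i$. The answer has norm $\sqrt5$ and mean $(p(u),p(u))\in\partial f(x)$.

Put $u_k=x_k^1+x_k^2$ and $\nu_k=v_k^1$. Then $\nu_k\in[1,4]$, $v_k^2=5-\nu_k$, and

$$\nu_k-\nu_{k-1}=\begin{cases}\beta_k(4-\nu_{k-1}),&u_k\ge0,\\-\beta_k(\nu_{k-1}-1),&u_k<0.\end{cases}\tag{26}$$

Consequently $\omega_k=O(\alpha_k\beta_k)$ in (8). The sum $\bar u_k=z_k^1+z_k^2$ satisfies $\bar u_k=u_k+O(\alpha_k)$ and $\bar u_{k+1}=u_k+O(\alpha_k)$. Define

$$T_N=\sum_{k=2}^N|u_k|\,|\nu_k-\nu_{k-1}|.$$

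Two kinds of terms have partial sums $o(S_N)$ almost surely. The first are terms of size $O(\alpha_k\beta_k)$, because $\beta_k\to0$. The second are martingale differences of size $O(\alpha_k)$. For these we use the martingale strong law, which applies because

$$\sum\alpha_k^2/S_k^2\le r_1\sum s_k/S_k^2<\infty.$$

*The displacement is at least of order $T_N$.* Let $h(\nu)=1/(\delta+\sqrt\nu)$ and $\theta(\nu)=h(\nu)/(h(\nu)+h(5-\nu))$. On $[1,4]$ we have $\theta'\le-c<0$. Put $Z_k=z_k^1-\theta(\nu_{k-1})\bar u_k$. Then

$$Z_{k+1}-Z_k=\big[z_{k+1}^1-z_k^1-\theta(\nu_{k-1})(\bar u_{k+1}-\bar u_k)\big]-\big(\theta(\nu_k)-\theta(\nu_{k-1})\big)\bar u_{k+1}.$$

The two coordinates of $\bar g_k$ are equal. So, by (8), the bracket is a martingale difference of size $O(\alpha_k)$ plus a term $O(\alpha_k\beta_k)$. By (26), the remaining term, with its sign, is at least $c|u_k||\nu_k-\nu_{k-1}|-O(\alpha_k\beta_k)$. Hence

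$$Z_{N+1}\ge cT_N-o(S_N).\tag{27}$$

*The sum $T_N$ is at least of order $S_N$.* Fix a nondecreasing $C^3$ function $\psi$ with $\psi(0)=0$ such that

$$\psi'=1\text{ on }(-\infty,-5],\qquad\psi''\ge0\text{ on }(-\infty,1],\qquad\psi''\ge1\text{ on }[-4,1],\qquad\psi'=0\text{ on }[2,\infty).$$

Its first three derivatives are bounded, and so is $\psi(t)-t\psi'(t)$. Also, $\psi$ is bounded above and $|\psi(t)|\le C|t|$.

Put $t_k=\bar u_k/r_k$. For large $k$, $|t_k-u_k/r_k|\le1/2$. Let $h^1,h^2$ be the diagonal entries of $H_{k-1}$, and put $X_k=h^1g_k^1+h^2g_k^2$. Both $h^1+h^2$ and $\mathbb E_kX_k^2$ lie between positive constants that depend only on $\delta$. By (8), $\bar u_{k+1}-\bar u_k=-\alpha_kX_k+O(\alpha_k\beta_k)$. Taylor's formula gives

$$\mathbb E_k\big[r_k\psi(\bar u_{k+1}/r_k)-r_k\psi(t_k)\big]=s_kA_k+O(\alpha_k\beta_k),\tag{28}$$

where

$$A_k=-(h^1+h^2)\frac{p(u_k)}{\sqrt{\beta_k}}\psi'(t_k)+\frac12\psi''(t_k)\,\mathbb E_kX_k^2.$$

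For large $k$, (25) yields the following bounds, with positive constants $c,C$ independent of $\eta$:

* if $t_k<-4$, then $A_k\ge c\eta$;
* if $-4\le t_k\le1$, then $A_k\ge c-C\eta$;
* if $1<t_k\le2$, then $A_k\ge-C$;
* if $t_k>2$, then $A_k=0$.

Fix $\eta$ small enough that $A_k\ge c_1-C\mathbf 1_{\{t_k>1\}}$ for some $c_1>0$.

Consider $Y_k=(4-\nu_{k-1})r_k\psi(t_k)$, which is bounded above. Its increment equals $4-\nu_{k-1}$ times the bracket in (28), up to two errors. Changing $r_k$ to $r_{k+1}$ costs $O(r_k-r_{k+1})$, which is summable. Changing $\nu_{k-1}$ to $\nu_k$ costs at most $C|u_k||\nu_k-\nu_{k-1}|+O(\alpha_k\beta_k)$.

The bracket in (28) is $O(\alpha_k)$, so it may be replaced by its conditional mean at a total cost $o(S_N)$. Finally, if $t_k>1$, then $u_k\ge r_k/2$, and (26) gives

$$s_k(4-\nu_{k-1})\le2|u_k|\,|\nu_k-\nu_{k-1}|.$$

Summing the increments of $Y_k$, we obtain

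$$c_1\sum_{k=2}^Ns_k(4-\nu_{k-1})\le CT_N+o(S_N).$$

The same argument for $(\nu_{k-1}-1)r_k\psi(-t_k)$ gives this bound with $\nu_{k-1}-1$ in place of $4-\nu_{k-1}$. Adding the two bounds gives $3c_1S_N\le2CT_N+o(S_N)$.

By (27), $\liminf Z_{N+1}/S_N>0$. Since $|Z_k|\le\|z_k\|$, $z_k-x_k\to0$, and $S_{N+1}/S_N\to1$, the theorem follows. $\square$

For power schedules and general diagonal matrices, noise is not needed. The oscillation of the subgradient method across a kink can take its place.

**Theorem 8.** *Let $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$, with $1/2<a<1$ and $0<b\le2-2a$. There are a coercive Lipschitz convex function on $\mathbb R^3$ and a run of (3) whose iterates are bounded but do not converge. The run uses exact subgradients and diagonal matrices satisfying (4) for some $M$.*

*Proof.* Condition (4) becomes stronger as $b$ increases, so we may take $b=2-2a$. It also suffices to construct the run from some index $k_0$ onward. Indeed, after renumbering, the factor $\alpha_{k+k_0-1}/\alpha_k$ can be absorbed in $H_k$. This factor lies in $[k_0^{-a},1]$ and has relative increments $O(1/k)=O(\beta_k)$.

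*The function.* Put $\mu=2-1/a\in(0,1)$ and, for small $t>0$,

$$\ell(t)=\log(1/t),\qquad R(t)=\frac{t^\mu}{\ell(t)},\qquad W(t)=\frac{t}{\ell(t)^2}.$$

Choose $\bar t\le1/e$ such that $R$ is concave on $(0,\bar t)$. Then

$$\Omega=\{(t,u):0<t<\bar t,\ |u|<2R(t)\}$$

is convex. On $\Omega$, the function $Q(t,u)=\frac12W(t)(u/R(t)-1)^2$ satisfies

$$Q_{uu}=\frac W{R^2},\qquad|Q_{tu}|\le\frac{C_0W}{tR},\qquad|Q_{tt}|\le\frac{C_0W}{t^2},\qquad|Q_t|\le\frac{C_0W}{t}\tag{29}$$

for a constant $C_0$. Also $(t/\ell)'\ge W/t$ and $W/t^2\le(t/\ell)''\le3W/t^2$. Hence, for every $K>0$,

$$\Phi(t,u)=t+K\Big((C_0+C_0^2)\frac t{\ell(t)}+Q(t,u)\Big)$$

has a positive semidefinite Hessian on $\Omega$. Its gradient is bounded, and $\Phi_t\ge1$. As $t\to0$, we have $\Phi\to0$ and $\nabla\Phi\to(1,0)$.

Let $\bar\Phi$ be the supremum of the tangent planes of $\Phi$ on $\Omega$, and put

$$f(x)=\bar\Phi(|x^3|,x^1+x^2).$$

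Then $f$ is convex and Lipschitz, $f(x)\ge|x^3|$, and $f(0)=0$. Whenever $(|x^3|,x^1+x^2)\in\Omega$, the vector $(\Phi_u,\Phi_u,\Phi_t\operatorname{sign}x^3)$ is a subgradient of $f$ at $x$.

*The run.* Put $\varphi_k=\sum_{j<k}\beta_j$ and

$$t_k=\alpha_k(2+\sin\varphi_k)^{1/\mu},\qquad R_k=R(t_k).$$

Both $t_k$ and $R_k$ have relative increments $O(\beta_k)$, with constants independent of $K$. Starting from $u_{k_0}=R_{k_0}$, define

$$u_{k+1}=u_k-\alpha_k\Phi_u(t_k,u_k)=u_k-\kappa_k(u_k-R_k),\qquad\kappa_k=K\alpha_kt_k^{1-2\mu}.$$

Since $\alpha_k^{2-2\mu}=\beta_k$, the ratio $\kappa_k/(K\beta_k)$ lies between two positive constants.

Let $e_k=u_k/R_k-1$. If $|e_k|\le1$ and $\kappa_k\le1$, then

$$|e_{k+1}|\le(1-\kappa_k)|e_k|+2|R_k/R_{k+1}-1|.$$

Choose $K$ so large that the last term is at most $\kappa_k/100$. Then choose $k_0$ so large that $\kappa_k\le1$ and $t_k<\bar t$ for $k\ge k_0$. By induction, $|e_k|\le1/100$. In particular, $(t_k,u_k)\in\Omega$ and $u_{k+1}-u_k=O(\beta_kR_k)$.

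For a sign $\sigma\in\{-1,1\}$, set

$$H_k=\operatorname{diag}\Big(\theta_k,\ 1-\theta_k,\ \frac{t_k+t_{k+1}}{\alpha_k\Phi_t(t_k,u_k)}\Big),\qquad\theta_k=\frac12+\frac\sigma4\cos\varphi_k.$$

The entries are bounded above and away from zero. By the bounds on the second derivatives, $\Phi_t(t_k,u_k)$ has increments $O(\beta_k)$. Hence so do all entries, and (4) holds. From a suitable starting point, iteration (3) gives

$$x_k^3=(-1)^kt_k,\qquad x_k^1+x_k^2=u_k,\qquad x_{k+1}^1-x_k^1=\theta_k(u_{k+1}-u_k).$$

*The drift.* Put $\varrho_k=k^{1-2a}/(a\log k)$. Then $R_k=\varrho_k(2+\sin\varphi_k+o(1))$, and

$$\sum\beta_k\varrho_k=\sum\frac1{ak\log k}=\infty.$$

Summation by parts gives

$$\sigma x_N^1=O(1)+\frac14\sum_{k_0\le k<N}\beta_k\varrho_k\big[(1+e_k)(2+\sin\varphi_k)\sin\varphi_k+o(1)\big].\tag{30}$$

We have $(2+\sin\varphi)\sin\varphi=\frac12+2\sin\varphi-\frac12\cos2\varphi$, and the term containing $e_k$ is at most $3/100$ in absolute value. Up to $O(\beta_k^2)$, both $\beta_k\sin\varphi_k$ and $\beta_k\cos2\varphi_k$ are increments of bounded sequences. Since $\varrho_k$ decreases, their contribution to (30) is $o(\sum_{k_0\le k<N}\beta_k\varrho_k)$. Therefore $\sigma x_N^1\to+\infty$.

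The sequences $u_k$ and $t_k$ do not depend on $\sigma$. We may reverse $\sigma$ at any index with $|\cos\varphi_k|\le\beta_k$, because the increments of $\theta_k$ remain $O(\beta_k)$. Such an index occurs whenever $\varphi_k$ crosses a zero of the cosine, and $x_k^1$ moves by $o(1)$ between consecutive crossings.

Reverse $\sigma$ at the first such index after $\sigma x_k^1$ reaches $1$, and repeat. The iterates stay bounded, while $\limsup x_k^1\ge1$ and $\liminf x_k^1\le-1$. Finally, add to $f$ the distance to a ball containing the run. The new function is coercive, and the subgradients used above remain valid. $\square$

**Corollary 9.** *Let $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$, with $1/2<a\le1$ and $b>0$. For problems satisfying Assumption A, with arbitrary $n$ and $M$, the following statements are equivalent.*

1. *$2a+b>2$.*
2. *Every run of Algorithm 2 converges almost surely to a minimizer.*
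3. *For one, or equivalently every, choice of $\rho$ and $\delta$, Adam converges almost surely whenever the oracle is bounded.*
4. *Every run of (3) with exact subgradients and diagonal matrices satisfying (4) converges.*

*Proof.* Suppose that $2a+b>2$. Replacing $b$ by $\min\{b,1\}$ preserves this inequality and condition (4). Then Assumption B and (5) hold, so Theorem 6 gives statement 2. Statements 3 and 4 are special cases of it.

If $2a+b\le2$, then $a<1$ and $b<1<2a$. Thus Assumption B holds and $r_k$ decreases. Theorem 7 refutes statements 2 and 3, and Theorem 8 refutes statement 4. $\square$

For example, $\beta_k=1/k$ allows the whole classical range $1/2<a\le1$, whereas $\beta_k=\alpha_k$ requires $a>2/3$.

## 5. Conclusions

On solvable Lipschitz convex problems in $\mathbb R^n$, safeguarded multivariate stepsizes can be applied directly to subgradients, and the scaling matrices need not settle down. For the schedules of Assumption B, the iterates converge almost surely when $\sum\alpha_k\sqrt{\beta_k}<\infty$. If $\alpha_k/\sqrt{\beta_k}$ is also nonincreasing, this condition is necessary as well, already for RMSProp and Adam with a bounded unbiased oracle. In particular, the classical condition $\sum\alpha_k^2<\infty$ does not suffice.

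The convergence proof uses finite dimension and gives no rate for the iterates. The oracle in Theorem 7 has a variance that jumps across a line of minimizers. We have not determined whether (5) remains necessary for Adam when each answer must be a subgradient of a convex sample loss.
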